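# The Singular Utility of a Relaxed Investor in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biagini and Guasoni showed that, in a complete market, an investor with asymptotic elasticity one may stake on a null event all the capital in excess of a critical endowment. As a function of the endowment $x$, the utility $\sigma(x)$ drawn from this singular part is zero up to a threshold and linear afterwards.

We ask which functions $\sigma$ occur in incomplete semimartingale markets with an equivalent martingale measure and a finite value function. The function $\sigma$ is always upper semicontinuous and at most linear. For continuous prices it is nondecreasing and Lipschitz, so the threshold survives.

With jumps, upper semicontinuity is the only local restriction. For *every* Inada utility with asymptotic elasticity one, *every* nonnegative upper semicontinuous function with compact support in $(0,\infty)$ is the singular utility of a market with one bounded stock and countably many trading dates. For such a utility, the possible sets of endowments at which an optimal portfolio exists are exactly the $G_\delta$ subsets of $(0,\infty)$.

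## 1 Introduction

Let $S$ be an $\mathbb R^d$-valued semimartingale on the time interval $[0,1]$, with a filtration that satisfies the usual conditions and is trivial at time $0$. Write $C(x)$ for the set of nonnegative random variables dominated by the terminal value of a nonnegative wealth process $x+\int H\,dS$. An investor with utility $U$ and endowment $x>0$ faces the problem

$$u(x)=\sup_{X\in C(x)}E[U(X)],\tag{1}$$

where $E[U(X)]=-\infty$ if the negative part of $U(X)$ is not integrable. Kramkov and Schachermayer [KS99] proved that the supremum, if finite, is attained whenever

$$AE(U):=\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1 .$$

The remaining case, $AE(U)=1$, is that of the *relaxed* investor of Biagini and Guasoni [BG08]. In a complete market, and under topological assumptions, they solve (1) over a space of measures. The optimizer consists of an ordinary payoff and of a singular part $\mu_s^*$, which adds a term $\int\varphi\,d\mu_s^*$ to the expected utility.

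This term makes sense in any market, with no topology. All maximizing sequences for (1) converge in probability to the same payoff $\hat X(x)$ (Lemma 2.1), and we call

$$\sigma(x):=u(x)-E[U(\hat X(x))]\ \geq 0$$

the **singular utility**. Problem (1) has a solution precisely on the **existence set** $\mathcal E=\{x>0:\sigma(x)=0\}$. With $L=\lim_{x\to\infty}u'(x)$, Theorem 3.8 of [BG08] gives a critical endowment $x_M\le\infty$ such that

$$\sigma(x)=\int\varphi\,d\mu_s^*=L\,(x-x_M)^+ .\tag{2}$$

In (2), singular bets are a luxury: the poor never make them, and the rich spend every additional unit on them. Is this a trait of the relaxed investor, or of the complete market? In other words, *which functions $\sigma$ can a given investor display?* We prove the following.

i) In every market, $\sigma$ is upper semicontinuous and $0\le\sigma(x)\le Lx$. Hence $\mathcal E$ is a $G_\delta$ set (Theorem 2.4).

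ii) If prices are continuous, $\sigma$ is nondecreasing and $L$-Lipschitz. Hence optimal portfolios exist exactly up to a threshold, however incomplete the market is (Theorem 2.5).

iii) Fix any $U$ with $AE(U)=1$. Every nonnegative upper semicontinuous function with compact support in $(0,\infty)$ equals $\sigma$ in some market with one bounded stock. Every $G_\delta$ subset of $(0,\infty)$ equals $\mathcal E$ in some such market (Theorem 4.1).

The main result is iii). It yields, for instance, a market in which an optimal portfolio exists if and only if the endowment is irrational. By i), there is none in which it exists if and only if the endowment is rational.

Besides [BG08], the closest earlier results are the following. Section 5 of [KS99] shows, for each $U$ with $AE(U)=1$, that existence can fail above a threshold. Guasoni and Schachermayer [GS04] obtain nonexistence under transaction costs, in countable discrete time. By [KS03], existence holds for all $x$ when $L=0$, and the bound in i) is a quantitative form of this fact. We have found no earlier description of the possible existence sets.

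Two of our ingredients come from the counterexamples of Kramkov and Sîrbu [KSi06, Section 4]: the constraint of nonnegative wealth can destroy the second derivative of $u$, and optimal wealth need not increase with the endowment. We turn the first phenomenon into a tool. By solving a Volterra equation, we show that the value functions of two-period markets, restricted to a compact interval, contain a ball of $C^3$. This gives *exact* control of optimal holdings, which is what allows arbitrary closed sets to be encoded with a single stock.

**Assumptions on the utility function.** Throughout, $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We put $U(0)=U(0+)$ and $V(y)=\sup_{x>0}\{U(x)-xy\}$.

**Assumption 0.** There is an equivalent probability under which all nonnegative wealth processes are local martingales, and $u$ is finite.

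The word *market* always includes Assumption 0. A market is **regular** if $\sigma\equiv0$.

## 2 Restrictions on the singular utility

### 2.1 Preliminary lemmata

Let $\mathcal D(y)=\{Y\ge0: E[XY]\le y\text{ for all }X\in C(1)\}$ and $v(y)=\inf_{Y\in\mathcal D(y)}E[V(Y)]$. We use the following facts from [KS99, Theorem 2.1, Proposition 3.1 and Theorem 3.1], which need no condition on $AE(U)$.

- The set $C(x)=xC(1)$ is convex, and it is closed and bounded in probability.
- The function $u$ is concave and $C^1$, with $u'(0+)=\infty$.
- One has $v(y)=\sup_x\{u(x)-xy\}$, and the infimum defining $v(y)$ is attained when it is finite.

Note that $u'>0$. Otherwise $u(x)\ge U(\infty)$ for some $x$, which contradicts either the finiteness of $u$ or the boundedness of $C(x)$.

The first lemma is a variant of standard duality arguments.

**Lemma 2.1.** *For each $x>0$ there is $\hat X(x)\in C(x)$, with $U(\hat X(x))\in L^1$, that has the following property. If $x_n\to x$, $X_n\in C(x_n)$ and $E[U(X_n)]\to u(x)$, then $X_n\to\hat X(x)$ in probability. Moreover,*

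$$\sigma(x)=xu'(x)-E\big[\hat X(x)\,U'(\hat X(x))\big]=\lim_{k\to\infty}\lim_{n\to\infty}E\big[(U(X_n)-U(k))^+\big].\tag{3}$$

*Proof.* Put $y=u'(x)$, so that $v(y)=u(x)-xy$, and let $Y$ attain $v(y)$. As $V(Y)\ge U(1)-Y$, the variable $V(Y)$ is integrable. The variables $\Delta_n=V(Y)+X_nY-U(X_n)$ are nonnegative, and

$$E[\Delta_n]\le v(y)+x_ny-E[U(X_n)]\to0 .$$

Along any subsequence on which $\Delta_n\to0$ a.s., strict concavity gives $X_n\to(U')^{-1}(Y)$ a.s., the limit being $+\infty$ on $\{Y=0\}$. Since $(X_n)$ is bounded in probability, $Y>0$. Thus $X_n$ converges in probability to $\hat X(x):=(U')^{-1}(Y)$, which lies in $C(x)$ by closedness.

The identity $U(\hat X(x))=V(Y)+\hat X(x)Y$ gives integrability and the first formula. For the second, $U(X_n\wedge k)$ lies between $U(k)\wedge(V(Y)-\Delta_n)$ and $U(k)$, so it is uniformly integrable. The inner limit in (3) is therefore $u(x)-E[U(\hat X(x)\wedge k)]$, which tends to $\sigma(x)$. □

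*Remark 2.2.* With $Y>0$ as above, $u(z)\le E[V(kY)]+kyz$ for $k\ge1$ and $z>0$. Letting $z\to0$ and then $k\to\infty$ gives $u(0+)=U(0)$, and we set $u(0)=U(0)$. Also, $u$ is strictly concave on every interval contained in $\mathcal E$, because different endowments have different optimizers.

**Lemma 2.3.** *For every $x>0$,*

$$\limsup_{k\to\infty}\ \sup_{X\in C(x)}E[U(k+X)-U(k)]\le Lx .$$

*Proof.* Any $y>L$ is a value of $u'$. By the previous proof, there is a strictly positive $Y\in\mathcal D(y)$ with $V(Y)\in L^1$. We have $U(k+X)-U(k)\le XY+\rho_k$, where

$$\rho_k=\sup_{z\ge0}\{U(k+z)-U(k)-zY\}.$$

For $k\ge1$, $0\le\rho_k\le\rho_1\le V(Y)+Y-U(1)$, and $\rho_k=0$ as soon as $U'(k)\le Y$. Hence $E[\rho_k]\to0$. Now let $y\downarrow L$. □

### 2.2 General prices and continuous prices

**Theorem 2.4.** *In every market, $\sigma$ is upper semicontinuous and $0\le\sigma(x)\le Lx$. In particular, $\mathcal E$ is a $G_\delta$ set.*

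*Proof.* Let $x_n\to x$. Choose $X_n\in C(x_n)$ that is $1/n$-optimal and within $1/n$ of $\hat X(x_n)$, in a metric for convergence in probability. By Lemma 2.1, $X_n\to\hat X(x)$, so $\hat X(x_n)\to\hat X(x)$. Fatou's lemma and the first formula in (3) give upper semicontinuity. Thus $\mathcal E=\bigcap_n\{\sigma<1/n\}$ is a $G_\delta$ set.

The bound follows from the second formula in (3) and Lemma 2.3, since $(U(X)-U(k))^+\le U(k+X)-U(k)$. □

The next proof switches between two continuous processes when they meet. This is a classical coupling device, used in option pricing by Hobson [Hob98].

**Theorem 2.5.** *If $S$ is continuous, then*

$$0\le\sigma(x')-\sigma(x)\le L(x'-x)\qquad\text{for }0<x<x'.$$

*In particular, $\mathcal E=\{x>0:x\le x^*\}$ for some $x^*\in[0,\infty]$.*

*Proof.* Let $X,X'$ be $\varepsilon$-optimal wealth processes for $x,x'$, and let $\tau$ be the first time at which they are equal. Let $\underline X$ follow the strategy of $X$ up to $\tau$ and that of $X'$ afterwards. Define $\overline X$ with the roles reversed. By continuity, these are nonnegative wealth processes starting from $x$ and $x'$, and

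$$U(\underline X_1)+U(\overline X_1)=U(X_1)+U(X_1').$$

Since $E[U(\overline X_1)]\le u(x')$, the process $\underline X$ is $2\varepsilon$-optimal. Moreover, $X'-\underline X$ equals $X'-X$ stopped at $\tau$. This is a nonnegative wealth process starting from $x'-x$.

Hence there are maximizing sequences $X_n\in C(x)$ and $X'_n\in C(x')$ with $X_n'-X_n\in C(x'-x)$. By concavity,

$$0\le (U(X_n')-U(k))^+-(U(X_n)-U(k))^+\le U(k+X_n'-X_n)-U(k).$$

Take expectations, and apply (3) and Lemma 2.3. □

## 3 The construction of markets

From now on, $AE(U)=1$.

### 3.1 Gluing

A **discrete market** has one stock, with $S_0=2$, which moves only at the dates $1-2^{-n}$, $n\geq 1$, and by at most $2^{-n}$. Its filtration is generated by one observation at each of these dates, with values in a standard Borel space. The stock is a martingale under an equivalent probability.

In such a market, $C(x)$ consists of the nonnegative variables dominated by limits of nonnegative sequences $x+\sum_{k\le n}H_k\Delta S_k$. Multiplying an increment by a positive function of the past does not change $C(x)$. We therefore describe increments only up to such a factor. The *trivial* market has a constant stock.

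A family of discrete markets is **uniform** if its members differ only in their probabilities, and these have densities with respect to a fixed one that are jointly measurable and uniformly bounded above and away from zero.

To **glue** markets, draw an outcome $\theta$ from a standard Borel probability space $(\Theta,\nu)$, move the stock by $z(\theta)$, and continue with a discrete market $M_\theta$. Write $u_\theta,\hat X_\theta,\sigma_\theta$ for the objects attached to $M_\theta$. We require three things.

- The function $z$ is bounded and Borel. It either vanishes or takes both signs with positive probability.
- The set $\Theta$ splits into countably many Borel pieces, on each of which $(M_\theta)$ is uniform.
- $\int u_\theta(x)\,d\nu<\infty$ for all $x>0$.

**Lemma 3.1.** *The result of gluing is a discrete market, with*

$$u(x)=\max_h\int u_\theta(x+hz(\theta))\,d\nu ,\tag{4}$$

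*where $h$ ranges over the holdings with $x+hz\ge0$ a.s. If $h$ is a maximizer, then $x+hz>0$ a.s. and, given $\theta$, $\hat X(x)=\hat X_\theta(x+hz(\theta))$. Consequently,*

$$\sigma(x)=\int\sigma_\theta(x+hz(\theta))\,d\nu .\tag{5}$$

*Proof.* To obtain a martingale measure, take a law equivalent to $\nu$ under which $z$ is centered, followed by a martingale measure for each piece.

On each piece and for each rational endowment, choose countably many payoffs whose utilities are $L^1$-dense among the attainable integrable utilities. By uniformity they approximate the value for every $\theta$ in the piece. Since each $u_\theta$ is continuous, it follows that $u_\theta(x)$ is jointly measurable, and that $1/n$-optimal continuations can be selected measurably from a countable list. This gives "$\ge$" in (4), while "$\le$" follows by conditioning on $\theta$.

If $z\not\equiv0$, the feasible holdings form a compact interval. The objective is upper semicontinuous on it by Fatou's lemma, so the maximum is attained. If $x+hz=0$ with positive probability, moving $h$ towards $0$ improves the objective, because $u_\theta'(0+)=\infty$.

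Finally, follow a maximizer $h$ by $1/n$-optimal continuations. The resulting sequence is maximizing in the glued market, and also in almost every $M_\theta$. Pass to an a.s. convergent subsequence, and apply Lemma 2.1 and Fubini's theorem. □

In particular, gluing regular markets gives a regular market. The objective in (4) is concave in $h$, with derivative $\int z\,u_\theta'(x+hz)\,d\nu$. At the ends of the feasible interval, this formula holds for the one-sided derivative by monotone convergence.

### 3.2 Three steps

1. We show that regular markets produce an open set of value functions, and use them to steer optimal holdings.
2. We steer infinitely many times, and obtain a market in which $\sigma$ jumps.
3. We transport the jump to a prescribed set of endowments.

#### 3.2.1 Step 1: an open set of value functions

**Lemma 3.2.** *There are $R_j,N_j\to\infty$, with $N_j/R_j\to0$, such that $U_j(x):=U(R_jx)/N_j$ converges to $x$ in $C^1$ on compact subsets of $(0,\infty)$.*

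*Proof.* If $U$ were bounded above, then $xU'(x)\to0$ and $AE(U)\le0$. So $U(\infty)=\infty$. Take $r_n\to\infty$ with $r_nU'(r_n)/U(r_n)\to1$. Bounding $U$ above by its tangent at $r_n$, and below by its chord over $[1,r_n]$, gives $U(r_nx)/U(r_n)\to x$ locally uniformly on $(0,1]$.

Put $R_j=r_n/j$ and $N_j=U(r_n)/j$, with $n=n(j)$ large enough. Then $U_j(x)\to x$ locally uniformly on $(0,\infty)$, and the derivatives converge by concavity. Finally, $N_j/R_j=U(r_n)/r_n\to0$. □

We describe a period by its gross return $\lambda=1+z$, and a holding by the proportion $\pi=h/x$. For a law $\gamma$ on $(0,\infty)$ with bounded support, put

$$G_\gamma(x,\pi)=\int U\big(x(1-\pi+\pi\lambda)\big)\,\gamma(d\lambda),\qquad D_\gamma(x)=\frac{\partial_\pi G_\gamma(x,1)}{x}=\int(\lambda-1)U'(\lambda x)\,\gamma(d\lambda).$$

If $\gamma$ has a smooth density with compact support in $(0,\infty)$, a change of variables shows that $G_\gamma$ is smooth on $(0,\infty)\times(0,1]$. We need two kinds of laws.

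*A crash law.* For $i\ge2$, let $\alpha_i$ have a smooth density with compact support in $(0,1/i)$. Put $\alpha=\sum c_i\alpha_i$, where the weights $c_i>0$ sum to one and

$$\sum_i c_i\|G_{\alpha_i}\|_{C^i([1/i,i]\times[1/i,1])}<\infty .$$

Then $G_\alpha$ is smooth on $(0,\infty)\times(0,1]$. The measure $-U''$ charges every interval, and $\lambda<1$ on the support of $\alpha$. Therefore

$$\partial_\pi^2G_\alpha<0,\qquad D_\alpha<0,\qquad D_\alpha'>0 .$$

Since $0$ is in the support of $\alpha$, any return law with $\alpha$ as a component enforces $\pi\le1$.

*Jackpot laws.* Fix a smooth probability density $\beta$ supported in $[1/2,2]$, with mean one. Let $\beta_j$ be its image under multiplication by $R_j$. By Lemma 3.2,

$$\frac{G_{\beta_j}(x,1)}{N_j}=\int U_j(\lambda x)\beta(\lambda)\,d\lambda\to x,\qquad \frac{D_{\beta_j}(x)}{N_j}=\int\Big(\lambda-\frac1{R_j}\Big)U_j'(\lambda x)\beta(\lambda)\,d\lambda\to1 .\tag{6}$$

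As $\beta$ is smooth, both limits hold in every $C^k$ norm on compact sets.

**Lemma 3.3.** *There are regular discrete markets $M_j^{\rm lin}$ whose value functions $\ell_j$ have the following property. On each compact interval $K\subset(0,\infty)$, $\ell_j$ is smooth for large $j$, and $2\ell_j/N_j\to x$ in every $C^k(K)$.*

*Proof.* Take one period with return law $\gamma=(\alpha+\beta_j)/2$. By (6), $D_\gamma>0$ on $K$ for large $j$. Then $\pi=1$ is optimal, and $\ell_j=G_\gamma(\cdot,1)$ on $K$. Apply (6) again. □

**Lemma 3.4.** *Let $T>0$. There are $x_0>0$ and a one-period market $B$, with return law $\gamma=(1-p)\alpha+p\beta_j$ for some $p$ and $j$, and with value function $u_B$, such that*

$$\Psi(t):=u_B(x_0e^{-t})-G_\gamma(x_0e^{-t},1)$$

*vanishes on $[-T,0]$, is smooth on $[0,T]$, and satisfies $\Psi'(0)=0$ and $\Psi''(0+)>0$.*

*Proof.* Take $p=-D_\alpha(1)/N_j$. By (6), $D_\gamma\to D_\alpha-D_\alpha(1)$ locally in $C^1$ as $j\to\infty$. For large $j$, therefore, $D_\gamma'>0$ on $[e^{-T-1},e^{T+1}]$, and $D_\gamma$ has a zero $x_0\in[e^{-1},e]$. The mean of $\gamma$ is at least $pR_j$, so it exceeds one for large $j$. Fix such a $j$, and write $G=G_\gamma$.

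On $[x_0,x_0e^T]$ the proportion $\pi=1$ is optimal, so $\Psi=0$ on $[-T,0]$.

On $[x_0e^{-T},x_0)$ we have $G_\pi(x,0)>0>G_\pi(x,1)$, so the optimal proportion $\pi(x)$ lies in $(0,1)$. It tends to $1$ as $x\uparrow x_0$ and solves $\pi'=-G_{x\pi}/G_{\pi\pi}$. Hence it is smooth up to $x_0$. From $u_B'(x)=G_x(x,\pi(x))$ we get $\Psi'(0)=0$ and

$$u_B''(x_0-)-G_{xx}(x_0,1)=-\frac{G_{x\pi}^2}{G_{\pi\pi}}(x_0,1)>0,$$

because $G_{x\pi}(x_0,1)=x_0D_\gamma'(x_0)\ne0$. □

**Proposition 3.5.** *Let $K\subset(0,\infty)$ be a compact interval. There are $w_0\in C^\infty(K)$, $\rho_0>0$, and a uniform family of regular two-period markets $M[f]$, indexed by $\|f\|_{C^3(K)}\le\rho_0$, such that the value function of $M[f]$ equals $w_0+f$ on $K$.*

*Proof.* Choose $b,T$ with $K\subset\{be^{-t}:1\le t\le T\}$, and take $B,\gamma,x_0,\Psi$ from Lemma 3.4. Put $\lambda_s=x_0e^s/b$. Let $q$ be a smooth, compactly supported probability density on $\mathbb R$ that equals a constant $q_0>0$ on $[0,T]$.

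For $\phi\in C[0,T]$ with $|\phi|\le1/2$, extended by zero, glue the following outcomes.

- With density $\frac13(1+\phi(s))q(s)$: return $\lambda_s$, followed by $B$.
- With density $\frac13(1-\phi(s))q(s)$: return $\lambda_s\lambda$, where $\lambda$ is independent with law $\gamma$, followed by the trivial market.
- With probability $\frac13$: a return with law $\beta_i$, followed by the trivial market.

The second group enforces $\pi\le1$. The contributions of the first two groups to the derivative of (4) at $\pi=1$ are bounded below, uniformly in $\phi$ and $x\in K$. Here we use $\int U'(c\lambda)\,\alpha(d\lambda)\le2|D_\alpha(c)|$ for $c>0$. By (6), the contribution of the third group tends to $+\infty$ with $i$. We can thus fix $i$ such that $\pi=1$ is optimal for all $\phi$ and all $x\in K$.

At $x=be^{-t}\in K$ we have $\lambda_sx=x_0e^{-(t-s)}$, so the value is

$$w_0(x)+\frac{q_0}{3}\int_0^t\Psi(t-s)\phi(s)\,ds,\tag{7}$$

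where

$$w_0(x)=\frac13\int\big[u_B(\lambda_sx)+G_\gamma(\lambda_sx,1)\big]q(s)\,ds+\frac13G_{\beta_i}(x,1).$$

The function $w_0$ is smooth, because $q$ is.

The integral in (7) vanishes at $t=0$, together with its first two derivatives. Its third derivative is

$$\Psi''(0+)\,\phi(t)+\int_0^t\Psi'''(t-s)\phi(s)\,ds .$$

This is a Volterra operator of the second kind, which is invertible on $C[0,T]$ by its Neumann series.

Given $f\in C^3(K)$, extend $t\mapsto f(be^{-t})$, by a bounded linear operator, to a $C^3$ function on $[0,T]$ that vanishes near $0$. Inverting the Volterra operator gives a bounded linear map $f\mapsto\phi$ for which (7) equals $w_0+f$ on $K$. For small $\rho_0$ we have $|\phi|\le1/2$. Only the probabilities of the outcomes depend on $f$, through the factors $1\pm\phi$, so the family is uniform. □

**Corollary 3.6 (steering).** *Let $J\subset(0,\infty)$ be a compact interval and $h^*\in C^\infty(J)$. For every sufficiently small $\varepsilon>0$ there are $\rho>0$, a regular discrete market $M^-$, and a uniform family of regular discrete markets $M^+[g]$, $\|g\|_{C^2(J)}\le\rho$, whose value functions $w_-$ and $w_+$ satisfy*

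$$w_+'(x+\varepsilon h^*(x))-w_-'(x-\varepsilon h^*(x))=g(x),\qquad x\in J .\tag{8}$$

*Proof.* Apply Proposition 3.5 on an interval $K$ that contains $J$ in its interior. Extend $h^*$ smoothly, with compact support in the interior of $K$. Extend $g$ to $K$ by a bounded linear operator.

For small $\varepsilon$, the maps $T_\pm(x)=x\pm\varepsilon h^*(x)$ are diffeomorphisms of $K$, and they tend to the identity in $C^3$. Let $f$ vanish at the left end of $K$ and satisfy

$$f'\circ T_+=g+w_0'\circ T_--w_0'\circ T_+ .$$

Then $\|f\|_{C^3}\le C(\|g\|_{C^2}+\varepsilon)$. Take $M^-=M[0]$ and $M^+[g]=M[f]$. □

#### 3.2.2 Step 2: a jump of the singular utility

In the next market, the investor is repeatedly offered an exit with almost linear utility. He is nearly indifferent about how much capital to commit to it, so that outcomes of tiny probability can dictate his choice. The capital that he never commits is the singular part.

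**Proposition 3.7.** *Let $\Lambda>0$. For $n\ge0$, let $\tau_n>0$, let $K_n\subset(0,\infty)$ be a compact interval, and let $f_n$ be smooth on $K_n$ with $0<f_n(\xi)<\xi$. There is a discrete market with $L>0$ that has the following property. For every $x>0$ there is a nonincreasing positive sequence with $\xi_0=x$, such that*

$$|\xi_{n+1}-f_n(\xi_n)|\le\tau_n\ \text{ whenever }\xi_n\in K_n,\qquad\text{and}\qquad\sigma(x)=\Lambda\lim_n\xi_n .$$

*Proof.* Replacing $U$ by $U/\Lambda$, we may take $\Lambda=1$. Decreasing $\tau_n$, we may assume that $f_n(\xi)\pm\tau_n\in(0,\xi)$ on $K_n$.

*The market.* If the market is active at stage $n$, one of four outcomes occurs. The probabilities below are unconditional.

- $z=1$, and the market is active at stage $n+1$.
- $z=-1$, with probability $p_n$, followed by a market $M^{\rm lin}_{j(n)}$.
- $z=\pm\varepsilon_n$, with probability $\delta_n$ each, followed by $M^+[0]$ and $M^-$ respectively.

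The last two markets come from Corollary 3.6, with $\varepsilon_n\le1/2$, $J=2^nK_n$ and $h^*(X)=2^{n+1}f_n(2^{-n}X)-X$.

The probability of being active at stage $n$ is $P_n=\sum_{k\ge n}(p_k+2\delta_k)$. A preliminary draw, with $z=0$, makes the market active with probability $P_0\le1$ and trivial otherwise. Giving equal conditional weights to the four outcomes, and using martingale measures after the exits, defines an equivalent martingale measure. Indeed, an exit occurs a.s. under both laws.

Write the wealth at stage $n$ as $X=2^n\xi$, and the holding as $h=2^{n+1}\xi'-2^n\xi$. Feasibility means $0\le\xi'\le\xi$. The first outcome leaves the wealth $2^{n+1}\xi'$. The other three contribute $A_n(\xi-\xi')+\delta_nB_n(\xi,\xi')$ to the value, where

$$A_n(s)=p_n\ell_{j(n)}(2^{n+1}s),\qquad B_n(\xi,\xi')=w_+(X+\varepsilon_nh)+w_-(X-\varepsilon_nh).$$

The function $B_n(\xi,\cdot)$ is strictly concave. For $\xi\in K_n$ it is maximal at $f_n(\xi)$, by (8). We set $p_n=2^{-n}/N_{j(n)}$. By Lemma 3.3, $A_n(s)\to s$ locally in $C^1$ as $j(n)\to\infty$.

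*The parameters.* Start from $\eta_0=1/4$. Given $\eta_0,\dots,\eta_n$, choose first $\delta_n$, then $\eta_{n+1}\le\eta_n/2$, and then $j(n)$, so that:

(a) $\delta_nB_n(\xi,\xi')\le\eta_n(1+\xi)$ for all $0\le\xi'\le\xi$.

(b) For $\xi\in K_n$,
$$\delta_n\big[B_n(\xi,f_n(\xi))-B_n(\xi,f_n(\xi)\pm\tau_n)\big]>8\eta_{n+1}(1+\xi).$$
Moreover, at the three points $\xi'=f_n(\xi),\,f_n(\xi)\pm\tau_n$, both $\xi'$ and $\xi-\xi'$ lie in $[2\eta_{n+1},1/\eta_{n+1}]$.

(c) $A_n(s)\le s+\eta_{n+1}(1+s)$ for all $s\ge0$, and $A_n(s)\ge s-\eta_{n+1}$ on $[\eta_{n+1},1/\eta_{n+1}]$.

(d) $p_n+2\delta_n\le2^{-n-1}\min_{k\le n}\eta_k/(1+|U(\eta_k)|)$.

The global bounds in (a) and (c) are possible because a concave function lies below its tangents.

*The value.* Let $u_n$ be the value function of the market that starts active at stage $n$, and put $W_n(\xi)=P_nu_n(2^n\xi)$. We claim that

$$W_n(\xi)\le\xi+3\eta_n(1+\xi)\ \text{ for }\xi\ge0,\qquad W_n(\xi)\ge\xi-3\eta_n\ \text{ on }[2\eta_n,1/\eta_n].\tag{9}$$

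For the upper bound, any strategy gives a nonincreasing sequence $(\xi_k)_{k\ge n}$ along the active branch. Sum its expected utility over the exits, and use (a) and (c). In particular, all these markets satisfy Assumption 0.

For the lower bound, take $\xi'=\eta_n$. The outcome $z=-1$ contributes at least $\xi-2\eta_n$. All the other outcomes leave a wealth of at least $\eta_n$. Keeping it in cash contributes at least $-P_n|U(\eta_n)|$, which is at least $-\eta_n$ by (d).

*The optimal path.* By Lemma 3.1, given $\xi_n$, we obtain $\xi_{n+1}$ by maximizing the concave function

$$\xi'\mapsto W_{n+1}(\xi')+A_n(\xi_n-\xi')+\delta_nB_n(\xi_n,\xi').$$

Let $\xi_n\in K_n$. At the three points in (b), the first two terms add up to $\xi_n$, with an error of at most $4\eta_{n+1}(1+\xi_n)$. By (b), the objective is larger at the middle point than at the other two. Hence $|\xi_{n+1}-f_n(\xi_n)|\le\tau_n$.

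All the exits lead to regular markets. Applying Lemma 3.1 repeatedly gives

$$\sigma(x)=W_n(\xi_n)-E\big[U(\hat X(x))\,1_{\{\text{active at stage }n\}}\big].$$

The expectation tends to zero, since $U(\hat X(x))\in L^1$. If $\lim\xi_n>0$, then (9) gives $\sigma(x)=\lim\xi_n$. If $\lim\xi_n=0$, the upper bound in (9) gives $\sigma(x)=0$.

*The slope.* The feasible path $\xi_k=x(1+2^{-k})/2$ leaves at least $x/4$ at every exit. Hence $u(x)\ge(1-P_n)U(x/4)+W_n(\xi_n)$ for all $n$. In the limit, $u(x)\ge U(x/4)+x/2$, so $L\ge1/2$. □

**Corollary 3.8.**

1. *There is a regular discrete market with $L>0$.*
2. *For every $\Lambda>0$ there are a discrete market and $a>0$ such that $\sigma=0$ on $(0,a)$ and $\sigma(a)\ge\Lambda$.*

*Proof.* Take $K_n=[1/(n+3),n+3]$ and $\tau_n=2^{-n-2}$.

For item 1, take $f_n(\xi)=\xi/2$. A positive limit $\xi_\infty$ would satisfy $\xi_\infty=\xi_\infty/2$, so $\sigma\equiv0$.

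For item 2, take $f_n(\xi)=\xi/2$ for $\xi\le1$ and $f_n(\xi)=\xi-2^{-n-2}$ for $\xi\ge2$, with a smooth interpolation. As before, $\xi_\infty\notin(0,1)$. Thus $\{\sigma>0\}=\{\sigma\ge\Lambda\}$. This set lies in $[1,\infty)$, and it is closed by Theorem 2.4. It contains $3$: from there, step $n$ loses at most $2^{-n-1}$, so the path stays in $[2,3]$. Let $a$ be its least element. □

#### 3.2.3 Step 3: transporting the jump

Fix $a>0$, $0<b<c$, and $J=[l,r]$ with $0<l<\min(a,b)$ and $r>\max(a,c)$. Let $\mathcal G$ be the set of $g\in C^2(0,\infty)$ such that

$$g<0\text{ on }(0,b],\qquad g>0\text{ on }[c,\infty),\qquad\|g\|_{C^2(J)}\le1 .$$

**Proposition 3.9.** *Let $M_0$ be a discrete market, with singular utility $\sigma_0$. There is a uniform family of discrete markets $(M_g)_{g\in\mathcal G}$ whose singular utilities are*

$$\sigma_g(x)=\tfrac12\,\sigma_0(m_g(x)),\qquad\text{where }\ \operatorname{sign}(m_g(x)-a)=\operatorname{sign}g(x)\ \text{ for all }x>0 .$$

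*Proof.* Put $h^*(x)=a-x$, $z_l=-l/(a-l)<0$ and $z_r=r/(r-a)>1$. Then

$$x+z_lh^*(x)=\frac{a(x-l)}{a-l},\qquad x+z_rh^*(x)=\frac{a(r-x)}{r-a}.\tag{10}$$

Apply Corollary 3.6 to $J$ and $h^*$, with $\varepsilon<\min(1,|z_l|)$. Glue the following outcomes, whose remaining parameters are fixed below.

| Probability | Increment $z$ | Continuation |
|---|---|---|
| $1/2$ | $1$ | $M_0$ |
| $p$ | $z_l/2$ | $M_j^{\rm lin}$ |
| $\kappa$ each | $z_l$ and $z_r$ | $M_i^{\rm lin}$ |
| $1/8$ | $\varepsilon$ | $M^+[\tilde g]$ |
| $1/8$ | $-\varepsilon$ | $M^-$ |
| the rest | $0$ | trivial |

The objective in (4) is strictly concave in $h$. Let $h(x)$ be its maximizer, and put $m_g(x)=x+h(x)$. All the continuations other than $M_0$ are regular, so (5) gives the formula for $\sigma_g$. It remains to control the sign of $m_g(x)-a=h(x)-h^*(x)$.

Optimal wealth is positive in every outcome. By (10), this forces $h(x)<h^*(x)$ for $x\le l$, and $h(x)>h^*(x)$ for $x\ge r$, as required.

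For $x\in(l,r)$, the holding $h^*(x)$ is interior to the feasible interval. So $h(x)-h^*(x)$ has the sign of the derivative of the objective at $h^*(x)$. By (8), this derivative is

$$\Phi=\Delta+\kappa(\Gamma_l+\Gamma_r)+\frac\varepsilon8\,\tilde g ,$$

where, with $u_0$ the value function of $M_0$,

$$\Delta(x)=\frac12u_0'(a)+\frac{pz_l}{2}\,\ell_j'\Big(x+\frac{z_l}2h^*(x)\Big),$$

$$\Gamma_l(x)=z_l\,\ell_i'(x+z_lh^*(x))<0,\qquad\Gamma_r(x)=z_r\,\ell_i'(x+z_rh^*(x))>0 .$$

Choose smooth cutoffs $\chi_l,\chi_r:J\to[0,1]$. The first vanishes near $l$ and equals one on $[b,r]$. The second vanishes near $r$ and equals one on $[l,c]$. By Lemma 3.3, we can fix $i$ so that $\chi_l\Gamma_l$ and $\chi_r\Gamma_r$ belong to $C^2(J)$.

Put $p=2u_0'(a)/(|z_l|N_j)$. The argument of $\ell_j'$ in $\Delta$ is at least $l/2$ on $J$. Hence Lemma 3.3 gives $\Delta\to0$ in $C^2(J)$ as $j\to\infty$. Now define

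$$\tilde g=\frac8\varepsilon\Big[\kappa\big(g-\chi_l\Gamma_l-\chi_r\Gamma_r\big)-\Delta\Big].$$

For small $\kappa$ and large $j$, chosen independently of $g$, we have $\|\tilde g\|_{C^2(J)}\le\rho$ and $p+2\kappa<1/4$. The markets are then well defined and form a uniform family. Finally,

$$\Phi=\kappa\big[g+(1-\chi_l)\Gamma_l+(1-\chi_r)\Gamma_r\big].$$

The second term in the bracket is nonpositive and vanishes unless $x<b$, where $g<0$. The third is nonnegative and vanishes unless $x>c$, where $g>0$. Thus $\Phi$ has the sign of $g$. □

**Lemma 3.10.** *For every $\Lambda>0$ there are a discrete market, $a^*>0$ and $\Lambda^*\ge\Lambda$ such that $\sigma=\Lambda^*1_{\{a^*\}}$.*

*Proof.* Take $M_0$ and $a$ from Corollary 3.8, item 2, with $4\Lambda$ in place of $\Lambda$. Apply Proposition 3.9 with $b=1/2$, $c=4$, and $g$ a small positive multiple of $(x-1)^2(x-3)$. The resulting market $M_1$ satisfies

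$$\sigma_1=0\text{ on }(0,3)\setminus\{1\},\qquad\sigma_1(1)\ge2\Lambda .$$

By Remark 2.2, its value function satisfies $u_1'(1)>u_1'(2)$.

Let $M_2$ be a regular discrete market with $L_2>0$, from Corollary 3.8, item 1. The derivative $u_2'$ of its value function is a decreasing bijection from $(0,\infty)$ onto $(L_2,\infty)$. Put $k=u_1'(2)/L_2$. Glue two equally likely outcomes: $z=1$ followed by $M_1$, and $z=-k$ followed by $M_2$.

The optimal holding $h$ is interior, so it is characterized by

$$u_1'(x+h)=k\,u_2'(x-kh).$$

The right side exceeds $kL_2=u_1'(2)$. Therefore $x+h<2$ for *every* $x>0$. Moreover, $x+h=1$ if and only if

$$u_2'\big((1+k)x-k\big)=u_1'(1)/k .$$

Since $u_1'(1)/k>L_2$, this equation has exactly one solution $x=a^*$, and it is positive. By (5), $\sigma=\frac12\sigma_1(1)\,1_{\{a^*\}}$. □

## 4 Prescribing the singular utility

We can now prove the converse to Theorem 2.4 announced in the Introduction.

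**Theorem 4.1.** *Let $U$ satisfy the assumptions of the Introduction, with $AE(U)=1$.*

a- *Let $f:(0,\infty)\to[0,\infty)$ be upper semicontinuous and vanish outside a compact subset of $(0,\infty)$. There is a discrete market with $\sigma=f$ on all of $(0,\infty)$.*

b- *A set $A\subset(0,\infty)$ is the existence set of some market if and only if it is a $G_\delta$ set. In that case the market can be taken discrete, so that it has a single stock with values in $[1,3]$.*

*Proof.* **Item a).** If $f\equiv0$, take the trivial market. Otherwise, $f$ attains a positive maximum at some point $\bar x$. For $0<t\le f(\bar x)$, the sets $F_t=\{f\ge t\}$ are compact and contain $\bar x$. They all lie in a fixed interval $(b,c)$, with $0<b<c<\infty$.

Enumerate the bounded open intervals with rational endpoints as $O_1,O_2,\dots$. Choose smooth functions $\zeta_i\ge0$ with $\{\zeta_i>0\}=O_i$ and $\|(x-\bar x)\zeta_i\|_{C^2(\mathbb R)}\le2^{-i}$. Put

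$$g_t(x)=(x-\bar x)\sum_{i:\ O_i\cap F_t=\emptyset}\zeta_i(x).$$

Then $g_t\in\mathcal G$, and the zero set of $g_t$ is exactly $F_t$. The map $t\mapsto g_t$ is Borel into $C^2$, because the condition $O_i\cap F_t=\emptyset$ is monotone in $t$.

Let $M_0$ be the market of Lemma 3.10, with $\Lambda^*\ge2f(\bar x)$. Proposition 3.9, with $a=a^*$, gives a uniform family of markets $M_{g_t}$ with singular utilities $\frac12\Lambda^*1_{F_t}$.

Now glue, with $z=0$. Draw $t$ uniformly from $(0,\Lambda^*/2)$. Continue with $M_{g_t}$ if $t\le f(\bar x)$, and with the trivial market otherwise. The integrability requirement holds because the densities in a uniform family are bounded. By (5),

$$\sigma(x)=\int_0^{f(\bar x)}1_{F_t}(x)\,dt=f(x).$$

**Item b).** Necessity is part of Theorem 2.4. Conversely, if $A$ is a $G_\delta$ set, its complement in $(0,\infty)$ is a countable union of compact sets $F_k$. By item a), there are discrete markets $M_k$ with singular utilities $1_{F_k}$. Let $u_k$ be their value functions.

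Choose probabilities $p_k>0$ with $\sum_kp_k\big(|u_k(1)|+u_k'(1)\big)<\infty$. By concavity, $\sum_kp_ku_k(x)<\infty$ for all $x$. Glue the $M_k$ with these probabilities and $z=0$. Then $\sigma=\sum_kp_k1_{F_k}$, which vanishes exactly on $A$. □

*Remark 4.2.* Theorem 4.1 settles the possible existence sets on the whole half-line, and the possible singular utilities on every compact interval. We do not know whether every nonnegative upper semicontinuous $f$ with $\sup_xf(x)/x<\infty$ is a singular utility on the whole half-line. Nor do we claim a converse to Theorem 2.5.

## 5 Examples

Fix any utility with $AE(U)=1$, for instance one equal to $x/\log x$ for large $x$. By Theorem 2.5, none of the examples below can be reproduced with continuous prices, whatever the number of stocks and the filtration.

*Example 5.1 (the threshold reversed).* Take $A=(1,\infty)$ in Theorem 4.1. In the resulting market, an optimal portfolio exists if and only if $x>1$. Singular bets are made by the poor and only by the poor, the opposite of (2).

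*Example 5.2 (rational and irrational endowments).* The positive irrationals form a $G_\delta$ set, so they are an existence set. The positive rationals do not form one, by Baire's theorem, so they are never an existence set.

Item a) also prescribes the size of the loss. There is a market in which $\sigma(m/n)=1/n$ for every reduced fraction $m/n\in[1,2]$, and $\sigma=0$ elsewhere.

*Example 5.3 (generic existence, almost sure failure).* The positive Liouville numbers form a dense $G_\delta$ set of Lebesgue measure zero. In the corresponding market, problem (1) has a solution for a topologically generic endowment. It has none for almost every endowment, although the value function $u$ is finite, concave and continuously differentiable.
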